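\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\HT{\textnormal{HT}}
\def\Haj{\textnormal{Haj}}
\def\ii{\mathrm i}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Rerandomization with a diverging number of assignment-dependent auxiliary variables under network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rerandomization can sharpen a network experiment by balancing auxiliary variables that depend on the assignment itself. Existing theory under interference fixes both the number $p$ of balanced contrasts and the acceptance threshold. We let both vary with the number $n$ of units. We assume independent baseline assignments, a worst-case form of approximate neighborhood interference, and leverage and eigenvalue bounds. When interference is summable over neighborhoods and the fitted projection is bounded, the normal--truncated-normal law of Mahalanobis rerandomization holds for $p=o(\sqrt n)$ at thresholds that are not too small. A slowly tightening threshold then attains the variance of the optimal linear adjustment. The order $\sqrt n$ is sharp, because interference creates a first-order bias there even with fair coins. We next propose partial rerandomization, which redraws a sparse set of assignments once and preserves all exposure probabilities. For finite-range interference on bounded-degree networks, it attains the same optimal variance for $p=o(n)$. No design extends this range for the mean squared error of the Horvitz--Thompson estimator. In the same setting, under restricted eigenvalue conditions, adding a sample-split Lasso on $p_+$ variables gives asymptotic normality at sparsity $s_0\log p_+=o(n)$.
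\end{abstract}

\section{Introduction}

Rerandomization discards assignments that leave covariates imbalanced \citep{MR}. Without interference, the resulting estimator is asymptotically the sum of a normal and a truncated-normal variable \citep{LDR}, and tight balance has the same effect as regression adjustment \citep{LD}. \citet{WL} let the number of covariates grow and the acceptance probability vanish. Their argument requires the acceptance probability to dominate a Berry--Esseen error, so it reaches the precision of perfect balance essentially for $o(\log n)$ covariates. The Gram--Schmidt walk handles many more \citep{HSSZ,CDG}, but it balances statistics that are linear in the assignment.

In a network experiment, useful predictors such as the share of treated neighbors change with the assignment, and their imbalance is nonlinear. Under approximate neighborhood interference (ANI; \citealp{Leung}), \citet{GD} and \citet{LWZ} study adjustment at the analysis stage. At the design stage, \citet{YLL} prove that rerandomization does no asymptotic harm to estimation of the direct effect. The work closest to ours is \citet{ZWL}. Their Theorem~1 gives the normal--truncated-normal law for general exposure contrasts, with a fixed number $p$ of balanced contrasts and a fixed threshold $a$. Their equivalence with adjustment lets $a\to0$ only after $n\to\infty$. Their Theorems~4 and~6 treat a Lasso on $p_+$ variables, alone or after fixed-dimensional rerandomization, and require sparsity $s_0\log p_+=o(\sqrt n)$ in the benchmark case.

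Networks generate many predictive summaries, so it is natural to ask how many can be balanced by design. We make three contributions, all under the uniform ANI, leverage and eigenvalue conditions of Section~\ref{sec:cond}.

First, we extend the limit law of \citet{ZWL} to all $a\le p$ with $\Lambda^3\kappa p^2/(a\sqrt n)\to0$. Here $\Lambda$ measures total interference and $\kappa$ the size of the fitted projection. When both are bounded, this allows $p=o(\sqrt n)$ and acceptance probabilities that are exponentially small in $p$. We show that the law can fail at $p\asymp\sqrt n$ on a network of disjoint pairs.

Second, we construct a design that passes this barrier. It redraws a sparse set of assignments with slightly tilted probabilities and leaves the law of each local assignment pattern unchanged. For finite-range interference and bounded degrees, it runs in polynomial time, and the unadjusted estimator matches the oracle adjusted estimator whenever $p=o(n)$. This range is optimal for the Horvitz--Thompson mean squared error. Exponentially decaying interference on networks of polynomial growth costs only logarithmic factors.

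Third, we combine this design with a sample-split Lasso. In the finite-range, bounded-degree case and under restricted eigenvalue conditions, the adjusted Horvitz--Thompson estimator is asymptotically normal for $p=o(n)$ and $s_0\log p_+=o(n)$ simultaneously.

Our assumptions and those of \citet{ZWL} are not nested. We bound interference over all assignments, as in \citet{Leung2}, whereas they bound it on average. Remark~\ref{rem:unif} explains why some strengthening is needed. We also use maximal neighborhood sizes throughout, and for the H\'ajek estimator we balance the linearized auxiliary errors.

Several tools come from earlier work. We use the covariance identity for Bernoulli variables \citep{Privault} as in \citet{Chatterjee} and \citet{NPR}, together with the characteristic-function method of \citet{Tikhomirov}. \citet{DT} develop Stein's method for other conditional limit theorems. Tilting a coin against imbalance goes back to \citet{Efron}, and randomly thinning a network to nonconflicting units appears in \citet{KPDH}. The splitting in Section~\ref{sec:lasso} follows \citet{SMDW} and the neighborhood exclusion of \citet{YZL}. The new steps are an integration-by-parts formula whose error is small relative to the acceptance probability, and a tilt that cancels nonlinear imbalance without changing local laws.

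Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:rem} and~\ref{sec:partial} study the two designs, Section~\ref{sec:lasso} adds the Lasso, and Section~\ref{sec:disc} concludes. The Appendix contains all proofs.

\section{Framework and notation}\label{sec:setup}

We follow the design-based framework of \citet{ZWL}. Units $1,\dots,n$ lie on a known undirected network with path distance $\ell$. Write $N(i,s)=\{j:\ell(i,j)\le s\}$ and $\Delta(s)=\max_i|N(i,s)|$. Under the baseline design, the treatments $D_k\sim\mathrm{Bernoulli}(e_k)$ are independent, with $v_k=e_k(1-e_k)>0$. Outcomes $Y_i(d)\in\mathbb R$ and auxiliary variables $G_i(d)\in\mathbb R^{L_G}$ are fixed functions of $d\in\{0,1\}^n$, and the functions $G_i$ are known. Estimands, weights and covariance matrices always refer to the baseline design.

The exposure $T_i=T_i(D)$ takes values in a fixed finite set. Let $\pi_i(t)=\P(T_i=t)$, $\mu_i(t)=\E(Y_i\mid T_i=t)$ and $\mu(t)=n^{-1}\sum_i\mu_i(t)$, and define $\mu_G(t)$ from $G_i$ in the same way. The target is $\tau=\sum_tq(t)\mu(t)$ for fixed contrast vectors $q(t)\in\mathbb R^J$. With $\omega_i(t)=\mathbf 1\{T_i=t\}/\pi_i(t)$, the Horvitz--Thompson (HT) and H\'ajek estimators are $\hat\tau_*=\sum_tq(t)\hat\mu_*(t)$, where
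\[
\hat\mu_{\HT}(t)=\frac1n\sum_i\omega_i(t)Y_i,\qquad
\hat\mu_{\Haj}(t)=\frac{\sum_i\omega_i(t)Y_i}{\sum_i\omega_i(t)}.
\]
For HT, define the unit contributions
\[
y_i=\sum_tq(t)\omega_i(t)Y_i,\qquad g_i=\sum_tq(t)\otimes\omega_i(t)G_i\in\mathbb R^p,\qquad p=JL_G.
\]
For H\'ajek, replace $Y_i$ by $Y_i-\mu(t)$ and $G_i$ by $G_i-\mu_G(t)$ in these sums. Let $V_{GG}=\Cov(n^{-1/2}\sum_ig_i)$ and $z_i=V_{GG}^{-1/2}(g_i-\E g_i)$, and set
\[
U=n^{-1/2}\sum_i(y_i-\E y_i),\qquad W=n^{-1/2}\sum_iz_i,\qquad M=\|W\|^2.
\]
For HT, $U=\sqrt n(\hat\tau_{\HT}-\tau)$ and $M$ is exactly the Mahalanobis criterion of \citet{ZWL}. For H\'ajek, $U$ and $M$ are the linearized versions. In both cases $M$ requires no outcome data. Finally, let
\[
V_{\tau\tau}=\Cov(U),\quad B=\Cov(U,W),\quad R=U-BW,\quad V^v=\Cov(R)=V_{\tau\tau}-BB^\top.
\]
Thus $R$ is the scaled error of the oracle linear adjustment.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants $C$ do not depend on $n$. We write $X_n\mathrel{\dot\sim}X_n'$ if the difference of the characteristic functions tends to zero pointwise. Our approximating laws are tight, so this means that both sequences have the same weak limits along subsequences. For a function $F$ on $\{0,1\}^n$, $\partial_kF$ is its value with $d_k=1$ minus its value with $d_k=0$, and $\bar\partial_kF=\E(\partial_kF\mid D_1,\dots,D_{k-1})$.

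\section{Rerandomization}\label{sec:rem}

\subsection{Regularity conditions}\label{sec:cond}

\begin{assumption}[Local exposure, overlap and boundedness]\label{a1}
For fixed $K\ge0$, $\underline\pi>0$ and $c_Y$, the exposure $T_i$ depends only on $D_{N(i,K)}$, $\pi_i(t)\ge\underline\pi$, and $|Y_i(d)|\le c_Y$. The matrix $V_{GG}$ is nonsingular, and $\|V_{\tau\tau}\|=O(1)$.
\end{assumption}

For a function $f_i$ attached to unit $i$ and $s\ge-1$, define
\[
\osc_s(f_i)=\max\{\|f_i(d)-f_i(d')\|:\ d=d'\text{ on }N(i,s)\},\qquad N(i,-1)=\emptyset.
\]

\begin{assumption}[Uniform ANI]\label{a2}
There is a nonincreasing sequence $(\theta_s)_{s\ge-1}$, possibly depending on $n$, with $\theta_s\ge1$ for $s<K$ and $\Lambda=\sum_{s\ge0}\Delta(s)^2\theta_{s-1}<\infty$, such that for all $s$, $i$ and unit vectors $u$,
\[
\osc_s(Y_i)\le\theta_s,\qquad \osc_s(z_i)\le\sqrt p\,\theta_s,\qquad
\frac1n\sum_j\osc_s(u^\top z_j)^2\le\theta_s^2.
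\]
\end{assumption}

The second inequality bounds leverage, and the third is an upper eigenvalue bound. The quantity $\Lambda\ge1$ may grow with $n$. We speak of the \emph{finite-range case} when degrees are bounded, $\theta_{-1}=O(1)$, and $\theta_r=0$ for a fixed $r$.

\begin{example}
Suppose Assumption~\ref{a1} holds, degrees are bounded, and $Y_i$ and $G_i$ depend only on $D_{N(i,K)}$. Suppose also that $1/v_k$, the entries of $G_i$, $\|V_{GG}^{-1}\|$ and $\|n^{-1}\sum_i\Cov(g_i)\|$ are bounded. Every local pattern then has probability bounded below, so $\osc_{-1}(u^\top z_i)^2\le C\Var(u^\top z_i)$. Hence Assumption~\ref{a2} holds with $\theta_s=C\mathbf 1\{s<K\}$.
\end{example}

Let $\kappa$ be the smallest number that is at least one and satisfies $\osc_s(Bz_i)\le\kappa\theta_s$ for all $i$ and $s$. We always have $\kappa\le C\sqrt p$. The condition $\kappa=O(1)$ says that the fitted contributions $Bz_i$ are bounded and local, like the outcomes. The high-dimensional theory of \citet{ZWL} places a similar condition on the oracle residuals.

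\subsection{Asymptotic distribution and precision improvement}

Let $\varepsilon\sim\mathcal N(0,I_J)$. Independently, let $\zeta_{p,a}$ be a standard normal vector in $\mathbb R^p$ conditioned to have squared norm at most $a$. Both $p$ and $a$ may depend on $n$.

\begin{theorem}\label{t1}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, $0<a\le p$, and
\begin{equation}\label{delta}
\delta_n=\frac{\Lambda^3\kappa\,p^2}{a\sqrt n}\to0.
\end{equation}
Then $\P(M\le a)\ge\frac14\{a/(2p)\}^{32p}$ for large $n$, and for $*\in\{\HT,\Haj\}$,
\begin{equation}\label{law}
\{\sqrt n(\hat\tau_*-\tau)\mid M\le a\}\ \dot\sim\ (V^v)^{1/2}\varepsilon+B\zeta_{p,a}.
\end{equation}
If $p\to\infty$ or $a/p\to0$, the right side may be replaced by $\mathcal N\{0,V^v+(a/p)BB^\top\}$.
\end{theorem}

For fixed $p$ and $a$, the proof does not need $a\le p$, and \eqref{law} is the law of \citet{ZWL}. Now suppose $\Lambda$ and $\kappa$ are bounded and $p=o(\sqrt n)$. Any threshold with $p/\sqrt n\ll a/p\ll1$ gives the limit $\mathcal N(0,V^v)$. Rerandomization therefore matches optimal adjustment along a single sequence of designs. If only $\Lambda$ is bounded, $\kappa\le C\sqrt p$ still gives this conclusion for $p=o(n^{1/3})$ when $a/p\to0$ slowly enough.

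\subsection{Sharpness}

\begin{proposition}\label{p1}
Let $n=pm$ with $m$ even. There is an experiment on a network of disjoint pairs, with $e_k=1/2$ and fixed covariates, that satisfies Assumptions~\ref{a1} and~\ref{a2} with $\Lambda=O(1)$ and $\kappa=1$, and in which
\[
\E\{\sqrt n(\hat\tau_{\HT}-\tau)\mid M\le a\}\le-\frac{p-a}{\sqrt n}\qquad(0<a\le p).
\]
If $\liminf(p-a)/\sqrt n>0$, then \eqref{law} fails.
\end{proposition}

Thus the range $p=o(\sqrt n)$ cannot be enlarged for thresholds with $\limsup a/p<1$. Without interference, fair coins and fixed covariates make the estimator exactly unbiased by symmetry \citep{MR}, so this bias is caused by interference. Balancing makes neighboring treatments negatively correlated, and outcomes respond to that correlation. \citet{SAH} observed a related sensitivity under paired designs.

\begin{remark}\label{rem:unif}
Averaged ANI conditions do not control outcomes on rare events. Take fair coins, fixed covariates, $T_i=D_i$ and $Y_i(d)=d_i\mathbf 1\{M(d)\le a\}$. Both $\tau=\mu(1)-\mu(0)$ and every averaged ANI coefficient are at most $2\P(M\le a)$. Yet the HT estimator has mean one after rerandomization.
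\end{remark}

\section{Partial rerandomization}\label{sec:partial}

\subsection{A design that preserves local assignment laws}

Proposition~\ref{p1} suggests that balance should be obtained without correlating nearby treatments. Choose a radius $r\ge K$ and a rate $0<\rho\le1/(2\bar\Delta)$, where $\bar\Delta=\Delta(5r)$. A tilde denotes localization: $\tilde f_i=\E(f_i\mid D_{N(i,r)})$, and $\tilde U$ and $\tilde W$ are the corresponding sums. Define
\[
\tilde W^{(k)}=n^{-1/2}\sum_{i:\ell(i,k)>3r}\tilde z_i,\qquad \xi_k=\bar\partial_k\tilde W,\qquad x_k=\xi_k^\top\tilde W^{(k)}.
\]
The score $x_k$ is positive when treating $k$ would add to the imbalance produced far from $k$. With $\varphi(x)=\frac12\tanh(2x)$ and $\rho_k=\rho(1-\rho)^{|N(k,2r)|-1}\in[\rho/2,\rho]$, let
\[
\gamma_k=\varphi(x_k/\rho_k)-\E\{\varphi(x_k/\rho_k)\mid D_{N(k,2r)}\}\in[-1,1].
\]
The design has three steps.
\begin{enumerate}
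\item Draw $D$ from the baseline design.
\item Independently mark each unit with probability $\rho$. Let $\mathcal S$ consist of the marked units that have no other marked unit within distance $2r$. Then $\P(k\in\mathcal S)=\rho_k$.
\item For $k\in\mathcal S$, independently draw $D_k^*\sim\mathrm{Bernoulli}(e_k-v_k\gamma_k)$. For $k\notin\mathcal S$, set $D_k^*=D_k$. Run the experiment with $D^*$.
\end{enumerate}
The conditional mean in $\gamma_k$ can be replaced by one evaluation at an independent copy of $\tilde W^{(k)}$, drawn afresh for each $k$. This does not change the law of $D^*$. In the finite-range case, all other expectations are sums over local patterns of bounded size, so the design runs in time polynomial in $n$ and $p$.

\subsection{Asymptotic distribution and equivalence with adjustment}

\begin{theorem}\label{t2}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold and $p\le n$.
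\begin{enumerate}
\item[(i)] For every $i$, $D^*_{N(i,r)}$ has the same law as $D_{N(i,r)}$. Hence all exposure probabilities are preserved, and $\hat\tau_{\HT}$ is exactly unbiased if $\theta_r=0$.
\item[(ii)] We have
\begin{equation}\label{couple}
\E\|U(D^*)-R(D)\|^2\le C\Big(\Lambda^2\rho+\frac{\Lambda^{10}p}{n\rho^2}+\Lambda^4n\theta_r^2\Big).
\end{equation}
\item[(iii)] If the right side of \eqref{couple} tends to zero, then $\sqrt n\{\hat\tau_*(D^*)-\tau\}\mathrel{\dot\sim}\mathcal N(0,V^v)$ for $*\in\{\HT,\Haj\}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{t2} needs neither sparsity nor a bound on $\kappa$. It turns the distributional equivalence between design and adjustment into a coupling: the design subtracts $BW$ from the error although $B$ is unknown.

For bounded $\Lambda$, take $\rho=\min\{(p/n)^{1/3},1/(2\bar\Delta)\}$. The conditions become $\sqrt n\,\theta_r\to0$ and $p\bar\Delta^2=o(n)$. In the finite-range case this is $p=o(n)$. If $\Delta(s)\le C(1+s)^{d_0}$, exponential decay of $\theta_s$ allows $p=o(n/\log^{2d_0}n)$. Polynomial decay $\theta_s\le C(2+s)^{-\nu}$ with $\nu>2d_0+1$ allows $p=o(n^{1-d_0/\nu})$, which still exceeds the range of Theorem~\ref{t1}.

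An averaging argument of the kind used by \citet{Kallus} shows that $o(n)$ cannot be improved.

\begin{proposition}\label{p2}
Let $e_k=1/2$, $T_i=D_i$ and $\tau=\mu(1)-\mu(0)$, and let the $G_i$ be fixed vectors spanning $\mathbb R^p$. For every law of $D^*$, there are constant outcomes $Y_i\in\{-1,1\}$ such that $n\E\{\hat\tau_{\HT}(D^*)-\tau\}^2\ge V^v+4p/n$.
\end{proposition}

\subsection{Inference}

For HT, let $\hat y_i=y_i-\hat\tau_{\HT}$. For H\'ajek, let $\hat y_i$ be $y_i$ with $\mu(t)$ replaced by $\hat\mu_{\Haj}(t)$. For a bandwidth $b_n$, the network covariance estimators of \citet{Leung} and \citet{ZWL} take the form
\[
\hat V_{\tau\tau}=\frac1n\sum_{\ell(i,j)\le b_n}\hat y_i\hat y_j^\top,\qquad
\hat B=\frac1n\sum_{\ell(i,j)\le b_n}\hat y_iz_j^\top,
\]
evaluated at the realized assignment. Write $\tau_i=\sum_tq(t)\mu_i(t)$ and $\mathcal B_n=n^{-1}\sum_{\ell(i,j)\le b_n}(\tau_i-\tau)(\tau_j-\tau)^\top$.

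\begin{proposition}\label{p3}
Let $\Lambda=O(1)$. Under the design and conditions of Theorem~\ref{t1}, put $\sigma_n=p/\sqrt{an}$. Under those of Theorem~\ref{t2}(iii), put $\sigma_n=\sqrt\rho$. If
\begin{equation}\label{band}
\sum_{s>b_n/2}\Delta(s)\theta_{s-1}\to0,\qquad\Delta(b_n)\sigma_n\to0,
\end{equation}
then $\hat V_{\tau\tau}=V_{\tau\tau}+\mathcal B_n+o_\P(1)$ and $\|\hat B-B\|=o_\P(1)$.
\end{proposition}

In the Gaussian regime of Theorem~\ref{t1}, one can use Wald regions with covariance $\hat V_{\tau\tau}-(1-a/p)\hat B\hat B^\top$. Under Theorem~\ref{t2}, the covariance is $\hat V_{\tau\tau}-\hat B\hat B^\top$. These regions are asymptotically conservative if $\liminf\lambda_{\min}(V^v)>0$ and $\liminf\lambda_{\min}(\mathcal B_n)\ge0$. \citet{ZWL} impose the same sign condition on the centering bias.

\section{High-dimensional adjustment and inference}\label{sec:lasso}

We now consider HT with a second set of auxiliary variables, whose dimension $p_+\to\infty$ may exceed $n$. Let $z_i^+\in\mathbb R^{p_+}$ be their centered, unstandardized contributions. Put $W^+=n^{-1/2}\sum_iz_i^+$ and $V^+=\Cov(W^+)$, which is known by design.

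Before assignment, place each unit in a training set $\mathcal I$ independently with probability $\rho$, and let $\mathcal O=\{j:\ell(j,\mathcal I)>4r\}$. Run partial rerandomization with the sums defining $\tilde W$ and $\tilde W^{(k)}$ restricted to $\mathcal O$. After the experiment, compute
\[
\hat C=\frac1{n\rho}\sum_{i\in\mathcal I}(y_i+n^{-1/4}\varepsilon_i)\sum_{j\in N(i,2r)}(\tilde z_j^+)^\top,
\]
where the $\varepsilon_i\sim\mathcal N(0,I_J)$ are independent. This small noise masks the dependence of training outcomes on distant treatments. For each row $\hat c^\top$ of $\hat C$, let the corresponding row of $\hat B^+$ minimize $b^\top V^+b-2b^\top\hat c+\lambda\|b\|_1$, and set it to zero if no minimizer exists. The estimator is
\[
\hat\tau^{\rm lasso}=\hat\tau_{\HT}-\hat B^+\frac1n\sum_{j\in\mathcal O}\tilde z_j^+.
\]

\begin{assumption}[Sparse projection and restricted eigenvalues]\label{a3}
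Each coordinate of $z_i^+$ has $\osc_s$ at most $\theta_s$. For a constant $\phi_0>0$, all $s$, and all $u$ in the cone $\|u\|_1\le4\sqrt{s_0}\|u\|$,
\[
u^\top V^+u\ge\phi_0\|u\|^2,\qquad\frac1n\sum_i\osc_s(u^\top z_i^+)^2\le\theta_s^2\|u\|^2.
\]
Some matrix $B^+$ with at most $s_0\ge1$ nonzero entries per row satisfies $\|\Cov(U,W^+)-B^+V^+\|_{\max}\le\lambda/8$.
\end{assumption}

Let $R^+=U-B^+W^+$, $V^{\rm adj}=\Cov(R^+)$ and $B_R=\Cov(R^+,W)$.

\begin{theorem}\label{t3}
Let $\lambda=C_\lambda\bar\Delta\rho^{-1}(\log p_+/n)^{1/2}$ for a sufficiently large constant $C_\lambda$. Suppose Assumptions~\ref{a1}--\ref{a3} hold, and
\[
\Lambda=O(1),\quad n\theta_r=O(1),\quad\rho\bar\Delta\to0,\quad p/(n\rho^2)\to0,\quad s_0\lambda^2\to0.
\]
Then $\sqrt n(\hat\tau^{\rm lasso}-\tau)\mathrel{\dot\sim}\mathcal N(0,V^{\rm adj}-B_RB_R^\top)$. If \eqref{band} holds with $\sigma_n=\sqrt\rho$, then also $\hat V_{\tau\tau}-\hat B^+V^+(\hat B^+)^\top=V^{\rm adj}+\mathcal B_n+o_\P(1)$.
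\end{theorem}

If the balanced variables are among the Lasso variables and the projection is exactly sparse, then $B_R=0$ and the limit is that of \citet[Theorem~6]{ZWL}. The proof also applies with $z_i=0$, which gives the baseline design of their Theorem~4. In the finite-range case, letting $\rho\to0$ slowly reduces the rate conditions to
\[
p=o(n),\qquad s_0\log p_+=o(n).
\]
This sparsity range is known without interference \citep{WDTT,SMDW}. Our estimator differs from that of \citet{ZWL}, and our restricted eigenvalue conditions are stronger than their compatibility condition.

\section{Discussion}\label{sec:disc}

Under our conditions, Mahalanobis rerandomization can balance $o(\sqrt n)$ auxiliary contrasts before it distorts local assignment laws enough to cause bias. A design that preserves those laws can balance $o(n)$ contrasts in the finite-range case. It also avoids the rejection step, whose cost can be exponential in $p$.

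Three questions remain. We have not optimized the powers of $\Lambda$ and $\bar\Delta$, which matter for networks with hubs. We do not know whether $\kappa$ can be removed from Theorem~\ref{t1}. Finally, our results are theoretical, and the choice of $\rho$ and $r$ in moderate samples needs numerical study.

\appendix
\section{Preliminary lemmas}

The Doob decomposition of $F(D)$ is $F-\E F=\sum_k(D_k-e_k)\bar\partial_kF$. Multiplying by $H^\top$ and integrating over $D_k$ first gives
\begin{equation}\label{cov}
\Cov(F,H)=\E\,\Gamma(F,H),\qquad\Gamma(F,H)=\sum_kv_k\,\bar\partial_kF\,(\partial_kH)^\top.
\end{equation}
We use two standard inequalities for real $F$ \citep{BLM}. The Efron--Stein inequality is $\Var F\le\sum_kv_k\E(\partial_kF)^2$. The bounded-differences inequality is $\log\E e^{t(F-\E F)}\le t^2\sum_k\sup|\partial_kF|^2/8$. Suprema are over assignments. Define
\[
m_k(F)=\sup\|\partial_kF\|+\sum_l\sup\|\partial_l\partial_kF\|,\quad[F]_\infty=\max_km_k(F),\quad[F]_2^2=\sum_km_k(F)^2.
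\]

\begin{lemma}\label{l1}
If $F=n^{-1/2}\sum_if_i$, then
\[
[F]_\infty\le\frac3{\sqrt n}\sum_{s\ge0}\Delta(s)^2\max_i\osc_{s-1}(f_i),\qquad
[F]_2\le3\sum_{s\ge0}\Delta(s)^2\Big\{\frac1n\sum_i\osc_{s-1}(f_i)^2\Big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume the sums are finite, so that $f_i$ does not depend on units disconnected from $i$. We have $\|\partial_kf_i\|\le\osc_{\ell(i,k)-1}(f_i)$, and $\|\partial_l\partial_kf_i\|\le2\osc_{s-1}(f_i)$ for $s=\max\{\ell(i,k),\ell(i,l)\}$. At most $\Delta(s)$ indices $l$ give each value of $s$. Hence
\[
m_k(F)\le3n^{-1/2}\sum_s\Delta(s)\sum_{i\in N(k,s)}\osc_{s-1}(f_i).
\]
The symmetric matrix $(\mathbf 1\{\ell(i,k)\le s\})$ has row sums, and therefore spectral norm, at most $\Delta(s)$. Both bounds follow.
\end{proof}

Assumptions~\ref{a1} and~\ref{a2} give $\osc_s(y_i)\le C\theta_s$. With $w=3\Lambda\sqrt{p/n}$, Lemma~\ref{l1} yields
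\begin{equation}\label{smooth}
[U]_\infty\le C\Lambda/\sqrt n,\qquad[U]_2\le C\Lambda,\qquad[W]_\infty\le w,\qquad[u^\top W]_2\le3\Lambda\|u\|.
\end{equation}
In particular, at every assignment, the two matrices with rows $(\partial_kW)^\top$ and $(\bar\partial_kW)^\top$ have row norms at most $w$ and spectral norms at most $3\Lambda$. Since $\osc_s(\tilde f_i)\le\osc_s(f_i)$, these bounds survive localizing or deleting summands.

\begin{lemma}\label{l2}
\begin{enumerate}
\item[(a)] Let $Z(D)$ be a matrix with $O(p)$ rows and columns. Suppose $\sum_l\sup|\partial_l(u^\top Zu')|^2\le\varsigma^2$ for all unit vectors $u,u'$. Then, for every event $\mathcal A$ of positive probability,
\[
\E(\|Z-\E Z\|\mid\mathcal A)\le C\varsigma\,[p+\log\{1/\P(\mathcal A)\}]^{1/2}.
\]
\item[(b)] $\{\sum_l\sup\|\partial_l\Gamma(F,H)\|^2\}^{1/2}\le\min([F]_\infty[H]_2,[F]_2[H]_\infty)$.
\item[(c)] Let $F$ be real and centered, with $\Var F=O(1)$, $[F]_2\le C\Lambda$ and $\Lambda^2[F]_\infty\to0$. Then $F\mathrel{\dot\sim}\mathcal N(0,\Var F)$.
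\end{enumerate}
\end{lemma}

\begin{proof}
(a) The norm is at most $2Z_0$, where $Z_0$ is the maximum of $u^\top(Z-\E Z)u'$ over $e^{Cp}$ pairs taken from $1/4$-nets. For $t>0$, Jensen's inequality and bounded differences give $t\E(Z_0\mid\mathcal A)\le Cp+t^2\varsigma^2/8+\log\{1/\P(\mathcal A)\}$. Optimize over $t$.

(b) The product rule gives
\[
4\sup\|\partial_l\Gamma\|\le\sum_k\big(\sup\|\partial_l\partial_kF\|\sup\|\partial_kH\|+\sup\|\partial_kF\|\sup\|\partial_l\partial_kH\|\big).
\]
The symmetric matrix $(\sup\|\partial_l\partial_kF\|)$ has row sums at most $[F]_\infty$, and the second sum is at most $[F]_\infty m_l(H)$. Each part therefore has Euclidean norm, in $l$, at most $[F]_\infty[H]_2$. The displayed bound is symmetric in $F$ and $H$.

(c) By \eqref{cov} and Taylor's formula, $\E(Fe^{\ii tF})=\ii t\E\{\Gamma(F,F)e^{\ii tF}\}+O(t^2[F]_\infty[F]_2^2)$. By (b) and Efron--Stein, $\E|\Gamma(F,F)-\Var F|\to0$. The characteristic function thus satisfies $\phi'(t)=-t\Var(F)\phi(t)+o(1)$ locally uniformly. Integrate this equation.
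\end{proof}

For the H\'ajek estimator, let $A_t=n^{-1/2}\sum_i\omega_i(t)\{Y_i-\mu(t)\}$ and $A_t'=n^{-1/2}\sum_i\{\omega_i(t)-1\}$. Both are centered, their summands have $\osc_s\le C\theta_s$, and
\begin{equation}\label{haj}
\sqrt n\{\hat\mu_{\Haj}(t)-\mu(t)\}=\frac{A_t}{1+A_t'/\sqrt n},\qquad U=\sum_tq(t)A_t.
\end{equation}
So $\sqrt n(\hat\tau_{\Haj}-\tau)=U+o_\P(1)$ under any design for which $A_t$ and $A_t'$ are $o_\P(n^{1/4})$.

\section{Proofs for Section~\ref{sec:rem}}

Assume the conditions of Theorem~\ref{t1}. Fix $c\in\mathbb R^J$ and $\eta\in(0,1/16]$. Constants and $o(\cdot)$ terms may depend on them. Put
\[
X=c^\top U,\qquad\beta=B^\top c,\qquad S=\beta^\top W,\qquad\alpha(x)=\P(M\le x).
\]
Then $\|\beta\|=O(1)$. Each $F\in\{X,S,X-S\}$ has $[F]_\infty\le C\Lambda\kappa/\sqrt n$ and $[F]_2\le C\Lambda$.

For $x\in[a,2p]$, let $h=\eta x/p$ and $\mathcal A=\{M\le x+3h\}$. Call $\psi\in C^2(\mathbb R)$ \emph{admissible at $x$} if it vanishes on $[x+2h,\infty)$ and $|\psi^{(j)}|\le C_0h^{-j}$ for $j=0,1,2$, where $C_0$ is a large absolute constant. Inside expectations, test functions are evaluated at $M$.

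\begin{lemma}[Integration by parts with relative error]\label{l3}
Suppose $\psi$ is admissible at $x$ and $\log\{1/\P(\mathcal A)\}\le70p^2/x$. Uniformly in such $x$ and $\psi$ and in bounded $t$, for $F\in\{S,X-S\}$,
\begin{align}
\E(Fe^{\ii tX}\psi)&=\ii t\Cov(F,X)\E(e^{\ii tX}\psi)+2\E\{\Cov(F,W)We^{\ii tX}\psi'\}+o(1)\P(\mathcal A),\label{ibp1}\\
\E\{Me^{\ii tX}(\psi-2\psi')\}&=p\,\E(e^{\ii tX}\psi)+\{o(p)+O(|t|\sqrt p)\}\P(\mathcal A).\label{ibp2}
\end{align}
\end{lemma}

\begin{proof}
Write $L=p^2/x$ and $\Psi=e^{\ii tX}\psi(M)$. Then $L\ge p/2$, $x/h^2+p/h\le CL$, and $\Lambda^3\kappa L/\sqrt n\le\delta_n$.

Since $w\sqrt x/h\le C\Lambda\sqrt{pL/n}\le C\delta_n$, we have $2w\sqrt{x+3h}\le h$ for large $n$. Changing one coordinate of an assignment outside $\mathcal A$ therefore leaves $M\ge x+2h$. Hence $\Psi$, $\psi'(M)$ and every $\partial_k\Psi$ vanish outside $\mathcal A$.

Let $s_k=1-2D_k$. Then $\partial_kM=2W^\top\partial_kW+s_k\|\partial_kW\|^2$. By \eqref{smooth} and $pw^2\le x$, on $\mathcal A$ we have
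\[
\sum_k\|\partial_kW\|^2\le9\Lambda^2p,\qquad\sum_k(\partial_kM)^2\le C\Lambda^2(x+pw^2)\le C\Lambda^2x.
\]
Taylor's formula gives
\begin{equation}\label{taylor}
\partial_k\Psi=\ii t\Psi\,\partial_kX+2e^{\ii tX}\psi'\,W^\top\partial_kW+E_k,
\end{equation}
where $|E_k|\le C\{(\partial_kX)^2+h^{-2}(\partial_kM)^2+h^{-1}\|\partial_kW\|^2\}$. Consequently,
\begin{equation}\label{rem}
\sum_k|E_k|+\sum_k|\partial_k\Psi|^2\le C\Lambda^2L\,\mathbf 1_{\mathcal A}.
\end{equation}
By Lemma~\ref{l2}(a) and (b), given $\mathcal A$, the expected distance of each of $\Gamma(F,X)$, $\Gamma(F,W)$ and $\Gamma(W,X)$ from its unconditional mean is at most $C\Lambda^2\kappa\sqrt{L/n}$. Likewise,
\begin{equation}\label{gww}
\E\{\|\Gamma(W,W)-I_p\|\mid\mathcal A\}\le C\Lambda^2\sqrt{pL/n}\le C\delta_n.
\end{equation}

To prove \eqref{ibp1}, insert \eqref{taylor} into \eqref{cov}:
\[
\E(F\Psi)=\ii t\E\{\Gamma(F,X)\Psi\}+2\E\{\Gamma(F,W)We^{\ii tX}\psi'\}+O([F]_\infty\Lambda^2L)\P(\mathcal A).
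\]
The last term is $O(\delta_n)\P(\mathcal A)$. Because $\|W\||\psi'|\le C\sqrt L$, replacing the two kernels by their means costs $O(\Lambda^2\kappa L/\sqrt n)\P(\mathcal A)=O(\delta_n)\P(\mathcal A)$.

To prove \eqref{ibp2}, apply \eqref{cov} to $W$ and $W\Psi$ and take the trace. The identity $\partial_k(W\Psi)=\Psi\partial_kW+(W+s_k\partial_kW)\partial_k\Psi$ gives
\begin{align*}
\E(M\Psi)={}&\E\{\Psi\tr\Gamma(W,W)\}+2\E\{W^\top\Gamma(W,W)We^{\ii tX}\psi'\}+\ii t\E\{W^\top\Gamma(W,X)\Psi\}\\
&+\sum_kv_k\E\{(\bar\partial_kW)^\top WE_k+s_k(\bar\partial_kW)^\top\partial_kW\,\partial_k\Psi\}.
\end{align*}
By \eqref{rem} and Cauchy--Schwarz, the second line is at most $Cw\Lambda^2(\sqrt xL+\sqrt{pL})\P(\mathcal A)\le Cp\delta_n\P(\mathcal A)$ in modulus. The third term is $O(|t|\sqrt p)\P(\mathcal A)$. Finally, $M|\psi'|\le Cp$, so by \eqref{gww} replacing $\Gamma(W,W)$ by $I_p$ costs $O(p\delta_n)\P(\mathcal A)$.
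\end{proof}

Lemma~\ref{l3} assumes a lower bound on the probability of a ball. The next lemma obtains that bound by moving inward from $x=2p$.

\begin{lemma}[Thin shells]\label{l4}
For large $n$ and all $x\in[a,2p]$,
\[
\alpha(x)\ge(1-8\eta)\,\alpha(x+h),\qquad\alpha(x+h)\ge\tfrac12\{x/(2p)\}^{32p},\qquad\P(\mathcal A)\le8\alpha(x),
\]
and the probability condition of Lemma~\ref{l3} holds.
\end{lemma}

\begin{proof}
Let $x_j=x(1+\eta/p)^j$, so that $x_1=x+h$ and $x_3\ge x+3h$. We induct on the least $j$ with $x_j>2p$. Since $\E M=p$, Markov's inequality gives $\alpha\ge1/2$ beyond $2p$. Together with the first inequality at $x_1,\dots,x_{j-1}$, this yields $\alpha(x_3)\le4\alpha(x_1)$ and
\[
\alpha(x_1)\ge\tfrac12(1-8\eta)^{j-1}\ge\tfrac12\{x/(2p)\}^{32p}.
\]
Here we used $1-8\eta\ge e^{-16\eta}$ and $j-1\le(2p/\eta)\log(2p/x)$. It follows that $\log\{1/\P(\mathcal A)\}\le\log2+64p^2/x\le70p^2/x$.

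Choose an admissible nonincreasing $\psi$ with $0\le\psi\le1$ and $-\psi'\ge1/(3h)$ on $[x,x+h]$. Equation \eqref{ibp2} at $t=0$ gives
\[
\frac{2p}{3\eta}\{\alpha(x_1)-\alpha(x)\}\le p\{1+o(1)\}\alpha(x_3).
\]
The $o(1)$ term is uniform in $x$, and hence in $j$. Once it is below $1/3$, we obtain $\alpha(x_1)-\alpha(x)\le8\eta\,\alpha(x_1)$. This closes the induction, and $\P(\mathcal A)\le4\alpha(x_1)\le8\alpha(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Lemma~\ref{l4} gives the bound on $\alpha=\alpha(a)$. By Lemma~\ref{l2}(a), given $M\le a$, the variables $A_t$ and $A_t'$ in \eqref{haj} are $O_\P(\Lambda p/\sqrt a)=o_\P(n^{1/4})$. It therefore suffices to treat $U$. Passing to subsequences, assume that $a/p\to\nu\in[0,1]$ and that $p$ is constant or tends to infinity.

\emph{Step 1: constant $p$ and $\nu>0$.} By Lemma~\ref{l2}(c), $(R,W)$ is asymptotically normal, and its two blocks are uncorrelated. The limiting ball has positive Gaussian measure and a null boundary. This gives \eqref{law}.

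\emph{Step 2: a differential equation in the other cases.} Take $x=a$. Let $\chi$ be admissible and nonincreasing, equal to one on $(-\infty,a]$ and zero on $[a+h,\infty)$. Define
\[
\psi(y)=\frac12\int_0^\infty e^{-z/2}\chi(y+z)\,dz.
\]
Then $\psi\ge0$ is admissible and $\psi-2\psi'=\chi$. Apply \eqref{ibp1} to $X-S$ with test function $\chi$, and to $S$ with test function $\psi$. Since $\Cov(X-S,W)=0$ and $\Cov(S,W)W=S$, adding the two identities gives
\begin{equation}\label{ode}
\E(Xe^{\ii tX}\chi)=\ii t\,c^\top V^vc\,\E(e^{\ii tX}\chi)+\ii t\|\beta\|^2\E(e^{\ii tX}\psi)+o(\alpha).
\end{equation}
We claim that
\begin{equation}\label{claim}
\E(e^{\ii tX}\psi)=\nu\,\E(e^{\ii tX}\chi)+o(\alpha).
\end{equation}
If $\nu=0$, then \eqref{ibp2} at $t=0$ gives $\E\psi=\E(M\chi)/p+o(\alpha)=o(\alpha)$, as required.

If $\nu>0$ and $p\to\infty$, then \eqref{ibp2} gives $\E(e^{\ii tX}\psi)=\E(Me^{\ii tX}\chi)/p+o(\alpha)$. So it suffices to show that $\alpha(a-\eta_1p)=o(\alpha)$ for each fixed $\eta_1\in(0,\nu)$. Take an admissible $\psi_1$ that decreases from one to zero on $[a-\eta_1p,a]$, with $|\psi_1'|\le C/(\eta_1p)$. Because $a\le p$, \eqref{ibp2} yields
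\[
\eta_1p\,\alpha(a-\eta_1p)\le\E\{(p-M)\psi_1\}=-2\E(M\psi_1')+o(p\alpha)=o(p\alpha).
\]
This proves \eqref{claim}.

Let $\phi(t)=\E(e^{\ii tX}\chi)/\E\chi$ and $\sigma^2=c^\top V^vc+\nu\|\beta\|^2$. Equations \eqref{ode} and \eqref{claim} give $\phi'(t)=-t\sigma^2\phi(t)+o(1)$ locally uniformly. Hence $\phi(t)=e^{-t^2\sigma^2/2}+o(1)$. By Lemma~\ref{l4}, $\E|\chi-\mathbf 1\{M\le a\}|\le16\eta\alpha$, so $|\phi(t)-\E(e^{\ii tX}\mid M\le a)|\le32\eta$. Letting $n\to\infty$ and then $\eta\to0$ proves the Gaussian approximation.

\emph{Step 3: comparison with $\zeta_{p,a}$.} It remains to show $\beta^\top\zeta_{p,a}\mathrel{\dot\sim}\mathcal N(0,\nu\|\beta\|^2)$. If $\nu=0$, spherical symmetry bounds its variance by $\|\beta\|^2a/p\to0$. Otherwise $p\to\infty$. The logarithmic derivative $(p-2)/(2y)-1/2$ of the $\chi_p^2$ density then exceeds a positive constant on $(0,a-\eta_1p/2]$. Shifting by $\eta_1p/2$ shows that $\P(\|\zeta_{p,a}\|^2\le a-\eta_1p)\to0$. Thus $\|\zeta_{p,a}\|^2/p\to\nu$ in probability. The direction of $\zeta_{p,a}$ is uniform on the sphere, and $\sqrt p$ times one coordinate of a uniform direction is asymptotically standard normal.
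\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Split the units into $p$ groups, each consisting of $m/2$ linked pairs. Let $i'$ be the partner of $i$, and let $G_i$ be the indicator vector of its group. Put $\sigma_i=2D_i-1$, $T_i=D_i$ and $Y_i=\sigma_{i'}/2$. Then $\tau=\mu(1)-\mu(0)=0$ and
\[
z_i=\sqrt p\,\sigma_iG_i,\qquad W_j=m^{-1/2}\sum_{i\in\text{group }j}\sigma_i,\qquad U=n^{-1/2}\sum_i\sigma_i\sigma_{i'}.
\]
The assumptions hold with $K=0$ and $(\theta_{-1},\theta_0,\theta_1)=(2,1,0)$. Moreover, $B=0$, $V^v=2$ and $\P(M=0)>0$.

Given $W$, the groups are independent and completely randomized. In group $j$, exchangeability gives $\E(\sigma_i\sigma_{i'}\mid W)=(W_j^2-1)/(m-1)$. Hence
\[
\E(U\mid W)=\frac m{m-1}\cdot\frac{M-p}{\sqrt n},
\]
which proves the bias bound.

Let $Z=U-\E(U\mid W)$, and reveal the signs one at a time given $W$. The laws corresponding to the two values of the next sign can be coupled by one transposition, which changes $U$ by at most $8/\sqrt n$. Thus $\E(Z^2\mid W)\le64$. Given $M\le a$, the variable $Z$ is centered and uniformly integrable, and $U\le Z-(p-a)/\sqrt n$. If $\liminf(p-a)/\sqrt n>0$, no weak limit of $U$ can have mean zero. This contradicts \eqref{law}.
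\end{proof}

\section{Proofs for Section~\ref{sec:partial}}

The following lemma does not use $\Cov(W)=I_p$. It also holds when the sums defining $\tilde W$ and $\tilde W^{(k)}$ are restricted to a fixed set of units.

\begin{lemma}\label{l5}
Let $p\le n$ and $F=n^{-1/2}\sum_if_i$, where $f_i$ is real and depends only on $D_{N(i,r)}$. With $\beta_F=\Cov(\tilde W,F)$,
\[
\E\{F(D^*)-F(D)+\beta_F^\top\tilde W(D)\}^2\le C[F]_2^2\Big(\rho+\frac{\Lambda^8p}{n\rho^2}\Big).
\]
\end{lemma}

\begin{proof}
Each $N(i,r)$ contains at most one element of $\mathcal S$. Evaluating derivatives at $D$, we therefore have exactly
\begin{equation}\label{lin}
F(D^*)-F(D)=\sum_{k\in\mathcal S}\partial_kF\,\{(D_k^*-e_k+v_k\gamma_k)-(D_k-e_k)-v_k\gamma_k\}.
\end{equation}
The first of these three sums has independent centered terms given $(D,\mathcal S)$. So does the second given $(\mathcal S,D_{\mathcal S^c})$, because $\partial_kF$ does not depend on $D_{\mathcal S}$ when $k\in\mathcal S$. Each has second moment at most $\rho[F]_2^2$.

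The indicators $\mathbf 1\{k\in\mathcal S\}$ are independent at distances above $4r$, and distinct indicators have covariance at most $\rho^2$ in absolute value. Their covariance matrix thus has norm at most $\rho+\bar\Delta\rho^2\le2\rho$. Replacing them by $\rho_k$ in the third sum costs at most $C\rho[F]_2^2$ in mean square. It remains to bound $\E Z^2$, where
\[
Z=\sum_kZ_k-\beta_F^\top\tilde W,\qquad Z_k=v_k\rho_k\gamma_k\,\partial_kF.
\]

Both $\xi_k$ and $\partial_kF$ are functions of $D_{N(k,2r)}$, while $\tilde W^{(k)}$ is centered and independent of that vector. By the centering of $\gamma_k$, $\E Z=0$. By \eqref{smooth}, Efron--Stein and $|\varphi(x)|\le|x|$,
\begin{equation}\label{xk}
\E x_k^2\le C\Lambda^2w^2,\qquad v_l\E(\partial_lZ_k)^2\le\E Z_k^2\le C\Lambda^2w^2m_k(F)^2.
\end{equation}
Let $\varphi_k'=\varphi'(x_k/\rho_k)$. If $\ell(k,l)>4r$, then $D_l$ enters $Z_k$ only through $\tilde W^{(k)}$, and $\partial_l\tilde W^{(k)}=\partial_l\tilde W$. Taylor's formula gives
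\[
\partial_lZ_k=v_k\partial_kF\,[\varphi_k'\,\xi_k^\top\partial_l\tilde W+O\{\rho^{-1}(\xi_k^\top\partial_l\tilde W)^2\}].
\]
Therefore $\partial_lZ=\Xi^\top\partial_l\tilde W+E_l'+E_l''$, where
\begin{align*}
\Xi&=\{\Gamma(\tilde W,F)-\beta_F\}+\sum_kv_k\partial_kF\,(\varphi_k'-1)\xi_k,\\
|E_l'|&\le C\rho^{-1}\sum_km_k(F)(\xi_k^\top\partial_l\tilde W)^2,\\
E_l''&=\sum_{k\in N(l,4r)}(\partial_lZ_k-v_k\partial_kF\,\varphi_k'\,\xi_k^\top\partial_l\tilde W).
\end{align*}

We bound the three parts in turn. Lemma~\ref{l2}(b) and Efron--Stein give $\E\|\Gamma(\tilde W,F)-\beta_F\|^2\le w^2[F]_2^2$. The matrix with rows $\xi_k^\top$ has norm at most $3\Lambda$, and $|\varphi_k'-1|\le C|x_k|/\rho$. With \eqref{xk}, this gives
\[
\E\sum_l(\Xi^\top\partial_l\tilde W)^2\le9\Lambda^2\E\|\Xi\|^2\le C\Lambda^6w^2\rho^{-2}[F]_2^2.
\]
Next, the matrix with entries $(\xi_k^\top\partial_l\tilde W)^2$ has row and column sums at most $9\Lambda^2w^2$. Hence $\sum_l(E_l')^2\le C\Lambda^4w^4\rho^{-2}[F]_2^2$. Finally, \eqref{xk} and $|\xi_k^\top\partial_l\tilde W|\le w^2$ give $\sum_lv_l\E(E_l'')^2\le C\bar\Delta^2(\Lambda w+w^2)^2[F]_2^2$.

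Since $w\le3\Lambda$ and $\bar\Delta\le1/\rho$, Efron--Stein yields $\E Z^2\le C\Lambda^6w^2\rho^{-2}[F]_2^2$. This is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
(i) Let $f$ depend only on $D_{N(i,r)}$. By \eqref{lin},
\[
\E\{f(D^*)-f(D)\}=\sum_{k\in N(i,r)}\rho_k\E\{\partial_kf\,(e_k-D_k-v_k\gamma_k)\}.
\]
Each term vanishes, because $\partial_kf$ is a function of $D_{N(k,2r)}$ that does not involve $D_k$, and $\E(\gamma_k\mid D_{N(k,2r)})=0$.

(ii) We have $\|f_i-\tilde f_i\|\le\osc_r(f_i)$. So, at every assignment,
\begin{equation}\label{loc}
\|U-\tilde U\|\le C\sqrt n\,\theta_r,\qquad\|W-\tilde W\|\le\sqrt n\,\theta_r,
\end{equation}
where the second bound uses the last inequality of Assumption~\ref{a2}. Thus $\tilde B=\Cov(\tilde U,\tilde W)$ satisfies $\|\tilde B-B\|\le C\Lambda\sqrt n\,\theta_r$, and $\E\|\tilde B\tilde W-BW\|^2\le C\Lambda^4n\theta_r^2$. Now apply Lemma~\ref{l5} to each coordinate of $\tilde U$.

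(iii) For fixed $c$, we have $[c^\top R]_\infty\le C\Lambda\sqrt{p/n}$ and $[c^\top R]_2\le C\Lambda$. Lemma~\ref{l2}(c) gives $R(D)\mathrel{\dot\sim}\mathcal N(0,V^v)$, and (ii) transfers this to $U(D^*)$. The proof of (ii) also applies to $A_t$ and $A_t'$. Under $D^*$ they are therefore $O_\P(\Lambda)=o_\P(n^{1/4})$, and \eqref{haj} handles the H\'ajek estimator.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
Let $Y=(Y_i)$, and let $\Pi$ project onto the column space of the covariate matrix. Then $\tau=0$, $U(D^*)=2n^{-1/2}\sum_iY_i(2D_i^*-1)$ and $V^v=4n^{-1}Y^\top(I-\Pi)Y$. Over uniform signs $Y$, the average of $\E U(D^*)^2$ is $4$ and the average of $V^v$ is $4(1-p/n)$. Some $Y$ attains at least the average difference.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p3}]
Let $y_i^\circ=y_i-\E y_i+\tau_i-\tau$. The preceding proofs give $\max_i\|\hat y_i-y_i^\circ\|=O_\P(\sigma_n)$. Also $n^{-1}\sum_j\sup|u^\top z_j|^2\le C$ for unit $u$. Replacing $\hat y_i$ by $y_i^\circ$ thus changes both estimators by $O_\P\{\Delta(b_n)\sigma_n\}$ in norm.

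Consider $H=n^{-1}\sum_{\ell(i,j)\le b_n}f_if_j'$. Here $f_i$ is a coordinate of $y_i^\circ$, and $f_j'$ is either a coordinate of $y_j^\circ$ or $u^\top z_j$ for a unit vector $u$. The difference between $\E H$ and its stated target consists of the covariances omitted by the bandwidth. By \eqref{cov}, it is at most
\[
\frac1n\sum_k\sum_{\ell(i,j)>b_n}\sup|\partial_kf_i|\sup|\partial_kf_j'|\le C\sum_{s>b_n/2}\Delta(s)\theta_{s-1},
\]
since one of $i,j$ is farther than $b_n/2$ from $k$. The product rule gives
\[
n\sup|\partial_lH|\le\sum_i\sup|\partial_lf_i|\sum_{j\in N(i,b_n)}\sup|f_j'|+C\Delta(b_n)\sum_j\sup|\partial_lf_j'|.
\]
The matrix bound in the proof of Lemma~\ref{l1} then yields $\sum_l\sup|\partial_lH|^2\le C\Delta(b_n)^2/n$.

Under rerandomization, Lemma~\ref{l2}(a) bounds the fluctuation of both matrices by $O_\P\{\Delta(b_n)p/\sqrt{an}\}$. Under the baseline design, it gives $O_\P\{\Delta(b_n)\sqrt{p/n}\}$. Passing from $D$ to $D^*$ adds at most $C\Delta(b_n)\sqrt{|\mathcal S|/n}$, uniformly in $u$. Since $\E|\mathcal S|\le n\rho$ and $p/n\le\rho$ eventually, the result follows.
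\end{proof}

\section{Proof of Theorem~\ref{t3}}

Write $W_{\mathcal O}=n^{-1/2}\sum_{j\in\mathcal O}\tilde z_j$, and define $W_{\mathcal O}^+$ likewise. Fix a coordinate $j_0$ of $U$, and let $b^\top$ and $\hat b^\top$ be the corresponding rows of $B^+$ and $\hat B^+$. Assumption~\ref{a3} and Lemma~\ref{l1} give
\[
\phi_0\|b\|^2\le b^\top V^+b\le|\Cov(b^\top W^+,U_{j_0})|+\lambda\|b\|_1\le C\|b\|,
\]
so $\|b\|=O(1)$.

\emph{Step 1: independence.} Condition on $\mathcal I$ and the assignments. Replacing $y_i$ by $\tilde y_i$ changes the Gaussian law of $(y_i+n^{-1/4}\varepsilon_i)_{i\in\mathcal I}$ by at most $Cn^{3/4}\theta_r\to0$ in total variation. We may therefore make this replacement in $\hat C$. Then $\hat b$ is a function of $\mathcal I$, the noise and $D_{\mathcal P}^*$, where $\mathcal P=\{k:\ell(k,\mathcal I)\le3r\}$.

Neither $W_{\mathcal O}$ nor $W_{\mathcal O}^+$ depends on coordinates in $\mathcal P$. Hence no $\gamma_k$ depends on $D_{\mathcal P}$, and $\gamma_k=0$ for $k\in\mathcal P$. Given $\mathcal I$, the vector $D_{\mathcal P}^*$ thus has its baseline law and is independent of $D_{\mathcal P^c}^*$.

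\emph{Step 2: the Lasso error.} By Step~1, $\hat C$ has the same law as when it is evaluated at a baseline draw $D$ independent of $\mathcal I$. Given $D$, each centered entry is a sum of independent variables and is sub-Gaussian with scale $C\bar\Delta/(\rho\sqrt n)$. Its conditional mean has bounded differences $C\bar\Delta^2/n$, which give no larger scale because $\bar\Delta\le1/\rho$. Moreover, $\E\hat C=\Cov(\tilde U,\tilde W^+)$ is within $C\sqrt n\,\theta_r=o(\lambda)$ of $\Cov(U,W^+)$ in each entry. A union bound shows that $\|\hat C-B^+V^+\|_{\max}\le\lambda/4$ with probability tending to one.

On that event the objective is coercive. Let $u=\hat b-b$, and let $\mathcal J$ be the support of $b$. The usual basic inequality \citep{BRT} reads
\[
u^\top V^+u\le\tfrac32\lambda\|u_{\mathcal J}\|_1-\tfrac12\lambda\|u_{\mathcal J^c}\|_1.
\]
So $u$ lies in the cone of Assumption~\ref{a3}, and $\|u\|^2+u^\top V^+u\le Cs_0\lambda^2\to0$.

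For each fixed $u$ in the cone, Lemma~\ref{l5} gives $\E[\{u^\top W_{\mathcal O}^+(D^*)\}^2\mid\mathcal I]\le C\|u\|^2$. The independence in Step~1 now implies $(\hat b-b)^\top W_{\mathcal O}^+(D^*)=o_\P(1)$.

\emph{Step 3: the oracle term.} Let $F=\tilde U_{j_0}-b^\top W_{\mathcal O}^+$ and $\beta_{\mathcal O}=\Cov(W_{\mathcal O},F\mid\mathcal I)$. By Step~2, \eqref{loc} and Lemma~\ref{l5},
\[
\sqrt n(\hat\tau^{\rm lasso}_{j_0}-\tau_{j_0})=F(D)-\beta_{\mathcal O}^\top W_{\mathcal O}(D)+o_\P(1).
\]
Put $\beta=\Cov(W,R^+_{j_0})$. Each unit is within distance $5r$ of $\mathcal I$ with probability at most $\rho\bar\Delta$. By Lemma~\ref{l1} and Jensen's inequality, $[b^\top(\tilde W^+-W_{\mathcal O}^+)]_2$ and $[\beta^\top(\tilde W-W_{\mathcal O})]_2$ have expectation $O\{(\rho\bar\Delta)^{1/2}\}$. Localization errors are $O(\sqrt n\,\theta_r)$, as in \eqref{loc}. Hence $F-R^+_{j_0}$ and $\beta^\top(W-W_{\mathcal O})$ have second moments $o_\P(1)$ given $\mathcal I$.

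The difference $\tilde W-W_{\mathcal O}$ depends only on coordinates within distance $5r$ of $\mathcal I$. By \eqref{cov} and \eqref{smooth},
\[
\|\Cov(\tilde W-W_{\mathcal O},R^+_{j_0}\mid\mathcal I)\|^2\le C\sum_{k:\ell(k,\mathcal I)\le5r}m_k(R^+_{j_0})^2=O_\P(\rho\bar\Delta).
\]
Together with \eqref{loc} and the bound on $F-R^+_{j_0}$, this gives $\|\beta_{\mathcal O}-\beta\|=o_\P(1)$. Collecting coordinates,
\[
\sqrt n(\hat\tau^{\rm lasso}-\tau)=R^+(D)-B_RW(D)+o_\P(1).
\]
Each fixed linear combination of $R^+-B_RW$ has $[\cdot]_2=O(1)$ and $[\cdot]_\infty=O\{\sqrt{(s_0+p)/n}\}=o(1)$. Lemma~\ref{l2}(c) gives the normal limit, whose covariance is $V^{\rm adj}-B_RB_R^\top$.

\emph{Step 4: covariance estimation.} Assumption~\ref{a3} gives $V^{\rm adj}=V_{\tau\tau}-B^+V^+(B^+)^\top+O(\sqrt{s_0}\lambda)$. Step~2 allows us to replace $B^+$ by $\hat B^+$ at a cost of $o_\P(1)$. Since $D^*$ and $D$ differ only on $\mathcal S$, \eqref{smooth} gives $\hat\tau_{\HT}(D^*)-\tau=O_\P(n^{-1/2}+\rho)=O_\P(\sqrt\rho)$. The proof of Proposition~\ref{p3} for $\hat V_{\tau\tau}$ uses nothing else about the design, so it applies here.\qed

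\end{document}
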